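# A SHORT PROOF OF CONVERGENCE FOR DISTRIBUTED ASYNCHRONOUS GRADIENT-LIKE ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the two convergence theorems of Tsitsiklis, Bertsekas and Athans for distributed asynchronous gradient-like algorithms, under the original hypotheses. The cost is nonnegative with a Lipschitz gradient, the steps descend in conditional mean and obey a second-moment bound, and the network is suitably connected with bounded delays. Either the step-sizes are small and the gaps between messages are bounded, or the step-sizes are $O(1/n)$ and the gaps may grow polynomially. We obtain agreement by following one chain of messages backward in time. Both theorems then follow from a single telescoping inequality.

## 1. INTRODUCTION

Suppose that several processors minimize a common cost, each taking its own noisy descent steps and occasionally averaging its estimate with outdated estimates sent by others. Tsitsiklis, Bertsekas and Athans [11] proved that, under the assumptions recalled below, the estimates approach one another, their costs converge, and the expected first-order improvements have a finite sum. One of their theorems concerns small step-sizes and bounded gaps between messages. The other concerns step-sizes of order $1/n$ and gaps that may grow without bound.

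The proof in [11] first estimates the impulse response of the averaging process. This requires auxiliary processors that remove the delays, an induction with three cases, a lemma on matrix products and a change of time scale. The estimates then enter convolution sums, which are handled separately for the two theorems. The second theorem also needs integral estimates and separate arguments for mean square and almost sure agreement.

We replace these steps by two observations. First, a computing processor's influence on any later estimate can be read from one chain of messages, traced backward by a fixed rule. Second, if time is cut into stages during each of which information crosses the network, the step-sizes matter only through their sum over a stage. This sum is uniformly small in the first theorem and is $O(1/r)$ at stage $r$ in the second, so one inequality proves both. Beyond elementary analysis and probability, we use only the supermartingale convergence theorem.

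Most of the individual tools are old. From [11] we keep the aggregate vector $y(n)$, the expansion of the cost along it, and the use of supermartingales, all in the tradition of [8,9]. Sums of steps over growing blocks appear near the end of the proof of Theorem 3.2 in [11], where they give almost sure agreement; here they carry the whole argument. The closest later treatment that we know is [2, Sections 7.3, 7.7, 7.8], which gives related results for bounded gaps. Contraction by means of one uniformly positive coefficient goes back to Markov and Doeblin, and its use on a window of delayed values is familiar from [2,4]. Influence is propagated forward along spanning trees in [1], and both [1] and [5] deal with delays by enlarging the state. Contraction over blocks of iterations is combined with a descent estimate in [7], for symmetric weights without delays, and vanishing communication rates are studied in [3]. Our contribution is the shorter route, and we know of no simpler proof of the two theorems in their full generality.

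Section 2 describes the model and states the one lemma that we need. Section 3 contains the convergence results, and Section 4 two extensions. The proofs are in Appendices A and B. The assumptions, Theorems 3.1 and 3.2, and Corollary 3.1 keep the numbers they have in [11].

## 2. A MODEL OF DISTRIBUTED COMPUTATION

Let $H=H_1\times\dots\times H_L$ be a product of Euclidean spaces. At time $n\ge1$, processor $i\in\{1,\dots,M\}$ holds a vector $x^i(n)\in H$, whose components evolve by

$$x^i_\ell(n+1)=\sum_{j=1}^M a^{ij}_\ell(n)\,x^j_\ell\big(t^{ij}_\ell(n)\big)+\gamma^i(n)s^i_\ell(n).\tag{2.1}$$

Here $s^i(n)$ is a step and $\gamma^i(n)\ge0$ a step-size. The weights $a^{ij}_\ell(n)$ are nonnegative and sum to one over $j$, and $t^{ii}_\ell(n)=n$.

For $j\ne i$, let $T^{ij}_\ell$ be the set of times at which $i$ receives component $\ell$ from $j$. The message received at such a time $n$ was sent at time $t^{ij}_\ell(n)\in[1,n]$. At all other times $a^{ij}_\ell(n)=0$. Similarly, $s^i_\ell(n)=0$ outside a set $T^i_\ell$ of computation times. Each of these sets is empty or infinite. The weights, the step-sizes and all the times are deterministic.

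We call $i$ *computing* for $\ell$ if $T^i_\ell\neq\emptyset$. The directed graph $G_\ell$ has an edge $(j,i)$ whenever $T^{ij}_\ell\ne\emptyset$.

**Assumption 2.1:** There is an $\alpha>0$ such that, for every $\ell$:

a) Some processor is computing for $\ell$.

b) In $G_\ell$, every processor can be reached from every computing processor.

c) We have $a^{ij}_\ell(n)\ge\alpha$ for $n\in T^{ij}_\ell$. If $i$ is computing for $\ell$, or has in-degree at least 2 in $G_\ell$, then $a^{ii}_\ell(n)\ge\alpha$ for all $n$.

**Assumption 2.2:** On each edge of each $G_\ell$, successive transmissions are at most $B_1$ time units apart.

**Assumption 2.3:** For some $B_1>0$ and $\beta\ge1$, each interval $[B_1m^\beta,B_1(m+1)^\beta]$, $m\ge1$, contains a transmission on each edge of each $G_\ell$. The number of transmissions and receptions in these intervals is uniformly bounded.

**Assumption 2.4:** Every message arrives within $B_0$ time units.

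We take $B_0$, and the $B_1$ of Assumption 2.2, to be positive integers. Messages may arrive out of order. A non-computing processor with a single source may overwrite its own value, as it does when each processor specializes in one component.

### Rounds and stages

We use Assumptions 2.2–2.4 only to divide time into *rounds*. These are intervals $\{n_k,\dots,n_{k+1}-1\}$, with $1=n_0\le n_1<n_2<\cdots$, such that for some $Q$ and every $k\ge1$:

(R1) A message received in round $k$ was sent at time $n_{k-1}$ or later.

(R2) Each edge of each $G_\ell$ delivers a message in round $k$.

(R3) Messages are received at no more than $Q$ instants of round $k$.

**Example I: Bounded gaps.** Under Assumptions 2.2 and 2.4, choose $n_1$ later than the first transmission on every edge, and let $n_{k+1}=n_k+B_0+B_1$. Each edge transmits during the first $B_1$ instants of a round, and that message arrives within the round. Thus (R1)–(R3) hold with $Q=B_0+B_1$.

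**Example II: Growing gaps.** Under Assumptions 2.3 and 2.4, choose an integer $q$ with $(q-1)B_1\ge B_0+1$, and let $n_k=\lceil B_1(qk)^\beta\rceil$ for $k\ge1$. A round spans $q$ of the intervals in Assumption 2.3, which gives (R3). Each of them has length at least $B_1$. Hence a round is longer than $B_0$, which gives (R1), and a message sent in the first of the $q$ intervals arrives within the round, which gives (R2).

We group the rounds into *stages* of $2M$ rounds each. For $r\ge1$, put
$$N_r=n_{2Mr},\qquad S_r=\{N_r,\dots,N_{r+1}-1\}.$$
If $t$ is in round $k$, the *window* $W_\ell(t)$ is the list of values $x^i_\ell(m)$, for all $i$ and $n_{k-1}\le m\le t$. By (R1), no earlier value is ever used again. Define
$$D_r=\sum_\ell\operatorname{diam}W_\ell(N_r),\qquad u(n)=\sum_{i,\ell}\gamma^i(n)\|s^i_\ell(n)\|,\qquad U_r=\sum_{n\in S_r}u(n).$$
Thus $D_r$ measures the disagreement at the start of stage $r$, and $U_r$ is the total length of the steps taken during it.

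The *free run from time $t$* is the solution of (2.1) obtained by setting all steps at times $n\ge t$ equal to zero.

**Lemma 2.1:** Let Assumption 2.1 and (R1)–(R3) hold, and put $\eta=\alpha^{2MQ}\in(0,1]$.

(i) In the free run from any time $t$, all processors converge to a common limit $y(t)$.

(ii) There are deterministic numbers $\Phi^i_\ell(n)\in[0,1]$, with $\Phi^i_\ell(n)\ge\eta$ if $i$ is computing for $\ell$, such that for $n\ge n_1$
$$y_\ell(n+1)=y_\ell(n)+\sum_i\gamma^i(n)\Phi^i_\ell(n)s^i_\ell(n).\tag{2.2}$$

(iii) For all $r$, all $i$ and all $n\in S_r$,
$$\|x^i(n)-y(n)\|\le D_r+2U_r,\tag{2.3}$$
$$D_{r+1}\le(1-\eta)D_r+2U_r.\tag{2.4}$$

**Proof:** See Appendix A.

The vector $y(n)$ is the one defined in [11, (2.13)]. The lemma says that $y$ receives a fixed share of every step, and that each stage removes a fixed fraction of the old disagreement, however long the stage lasts.

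## 3. CONVERGENCE RESULTS

The initial vectors and the steps are square integrable random variables. For the steps, this is the convention, implicit in [11], that the expectations in the moment bounds below are finite. Let $F_n$ be the $\sigma$-field generated by the initial vectors and the steps taken before time $n$. The cost is a function $J:H\to[0,\infty)$, and $\nabla_\ell J$ is its derivative with respect to component $\ell$.

**Assumption 3.1:** $J$ is differentiable, and $\nabla J$ is Lipschitz with constant $K$.

**Assumption 3.2:** For all $i,\ell,n$, we have $\nabla_\ell J(x^i(n))\,E[s^i_\ell(n)\mid F_n]\le0$ almost surely.

**Assumption 3.3:** For all $i,\ell,n$, we have $E\|s^i_\ell(n)\|^2\le-K_0\,E[\nabla_\ell J(x^i(n))s^i_\ell(n)]$.

We take $K$, $K_0$ and the constant $K_1$ below to be positive, since enlarging them preserves the assumptions.

**Theorem 3.1:** Under Assumptions 2.1, 2.2, 2.4, 3.1, 3.2 and 3.3, suppose that for all $i,n$
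$$\gamma^i(n)\le\gamma^*:=\frac{\alpha^{6M(B_0+B_1)}}{32KK_0LM^2(B_0+B_1)}.$$
Then:

a) Almost surely, $J(y(n))$ and all the $J(x^i(n))$ converge to one finite limit.

b) For all $i,j$, the differences $x^i(n)-y(n)$ and $x^i(n)-x^j(n)$ tend to zero almost surely and in mean square.

c) The series $\sum_{n}\sum_i\gamma^i(n)\nabla J(x^i(n))E[s^i(n)\mid F_n]$ is almost surely finite and has finite expectation.

**Proof:** See Appendix B.

### Decreasing step-size algorithms

The next assumption allows noise that persists where the gradient vanishes. Assumption 3.3 is the case $K_2=0$.

**Assumption 3.4:** For some $K_2\ge0$ and all $i,\ell,n$,
$$E\|s^i_\ell(n)\|^2\le-K_1E[\nabla_\ell J(x^i(n))s^i_\ell(n)]+K_2 .$$

**Theorem 3.2:** Under Assumptions 2.1, 2.3, 2.4, 3.1, 3.2 and 3.4, suppose that $\gamma^i(n)\le K_3/n$ for some $K_3$ and all $i,n$. Then (a), (b) and (c) hold.

**Proof:** See Appendix B.

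Both theorems are instances of one statement about the total step-size of a stage,
$$\Gamma_r=L\sum_{n\in S_r}\sum_i\gamma^i(n).$$

**Proposition 3.1:** Let Assumptions 2.1, 3.1, 3.2, 3.4 and (R1)–(R3) hold. Suppose that
$$\Gamma_r\le\frac{\eta^3}{16KK_1}\ \text{ for all large } r,\qquad\text{and}\qquad\sum_rK_2\Gamma_r^2<\infty.\tag{3.1}$$
Then (a), (b) and (c) hold.

**Proof:** See Appendix B.

The idea is as follows. During a stage, the cost at $y$ falls by a fixed share of the expected improvement, up to an error of order $D_r^2+U_r^2$. The contraction (2.4) pays for $D_r^2$. The moment bound makes $EU_r^2$ at most a small multiple of the same improvement, plus $K_2\Gamma_r^2$.

Conclusions (a)–(c) do not give stationarity, because every step could be zero. For completeness we include the corollary of [11] that does, with essentially its original proof.

**Corollary 3.1:** In addition to the hypotheses of either theorem, assume that $J$ has compact level sets and that $\gamma^i(n)\ge K_4/n$ for some $K_4>0$. For each $i$ that is computing for $\ell$, assume that $T^i_\ell$ has bounded gaps and that, for some continuous $g^i_\ell\ge0$,
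$$\nabla_\ell J(x^i(n))E[s^i_\ell(n)\mid F_n]\le-g^i_\ell(x^i(n)),\qquad n\in T^i_\ell .$$
Let $g$ be the sum of these functions, and assume that its zeros are stationary points of $J$. Then, almost surely and for every $i$:

a) $\liminf_n\|\nabla J(x^i(n))\|=0$.

b) If the step-sizes are bounded away from zero, then $\nabla J(x^i(n))\to0$ and every limit point of $x^i(n)$ is stationary.

c) If the zeros of $g$ minimize $J$, then $J(x^i(n))\to\inf J$.

**Proof:** See Appendix B.

## 4. EXTENSIONS AND CONCLUSIONS

Proposition 3.1 does not need bounded delays or step-sizes of order $1/n$. For example, let Assumptions 2.1, 3.1, 3.2 and 3.4 hold, let (R1)–(R3) hold with $n_k=\lceil k^\beta\rceil$ for some $\beta\ge1$, and let $\gamma^i(n)=O(n^{-\theta})$ with $0<\theta\le1$. Then $\Gamma_r=O(r^{\beta(1-\theta)-1})$, so (a)–(c) hold whenever $\beta(1-\theta)<1/2$. Here a delay may be as long as a whole round.

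The noise may also grow with the cost. This variant is stated in [11, (3.6)], which refers to [10] for a considerably harder proof. Here it takes a few more lines.

**Proposition 4.1:** Theorem 3.2 remains true, for square integrable steps, if Assumption 3.4 is replaced by
$$E\|s^i(n)\|^2\le K_5\,E J(x^i(n))-K_1E[\nabla J(x^i(n))s^i(n)]+K_2\tag{4.1}$$
for some $K_5\ge0$ and all $i,n$.

**Proof:** See Appendix B.

The condition in [11, (3.6)] has the factors $\Phi^i_\ell(n)\in[0,1]$ in its middle term, so by Assumption 3.2 it implies (4.1).

The proofs of the two theorems use neither an inner product nor the dimension of $H_\ell$, so they also cover the Banach space setting mentioned in [11]. We have not treated the variants with random communication times or with a weaker form of Assumption 3.2, which [11] discusses in remarks outside its theorems. As in [11], the threshold $\gamma^*$ is conservative.

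## APPENDIX A

**Proof of Lemma 2.1:** The components do not interact in (2.1), so we fix $\ell$ and omit it. Let $t$ be in round $k\ge1$, and mark the free run from $t$ with a tilde. By (R1), each new value in this run is a convex combination of entries of the current window. Hence the convex hulls of the windows $\tilde W(n)$, $n\ge t$, are nested, and their entries are convex combinations of those of $W(t)$, with deterministic coefficients.

*Step 1: If $j$ is computing, then $x^j(t)$ has coefficient at least $\eta$ in every entry of $\tilde W(n_{k+2M})$.*

By Assumption 2.1(b), $G$ contains a spanning tree directed away from the root $j$. We move backward through pairs (processor, time) by the following rule:

> From $(i,n+1)$, go to $(h,t^{ih}(n))$ if $i$ receives a message from its parent $h$ at instant $n$. Otherwise go to $(i,n)$.

The weight of the move is the corresponding number $a^{ih}(n)$ or $a^{ii}(n)$. It equals 1 if $i$ receives nothing at instant $n$. Otherwise it is at least $\alpha$ by Assumption 2.1(c), because either the message comes from the parent, or $i$ is the root, or $i$ has a second in-neighbor.

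Suppose the chain is at a processor other than the root, at a time $\ge n_p$ with $p\ge2$. By (R2), it moves to the parent at an instant $\ge n_{p-1}$. By (R1), it lands there at a time $\ge n_{p-2}$.

An entry of $\tilde W(n_{k+2M})$ has its time in $[n_{k+2M-1},n_{k+2M}]$, and its processor is at most $M-1$ edges from the root. The chain from this entry therefore reaches $j$ at a time $\ge n_{k+1}>t$, and then continues down to $(j,t)$. Its moves use distinct instants in rounds $k,\dots,k+2M-1$. By (R3), at most $2MQ$ of them have weight less than 1. The product of the weights is thus at least $\alpha^{2MQ}=\eta$. This product is one of the nonnegative terms that make up the coefficient of $x^j(t)$, which proves the claim.

*Step 2: Parts (i) and (ii).* A computing $j$ exists by Assumption 2.1(a). By Step 1, the entries of $\tilde W(n_{k+2M})$ lie in $\eta x^j(t)+(1-\eta)\operatorname{conv}W(t)$. Therefore
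$$\operatorname{diam}\tilde W(n_{k+2M})\le(1-\eta)\operatorname{diam}W(t).\tag{A.1}$$
A free run is also free from every later time, so (A.1) can be iterated. The nested hulls thus shrink to a point $y(t)$. This proves (i), for $t<n_1$ as well.

The coefficients also converge, since each is itself a scalar free run. So $y(t)$ is a deterministic convex combination of the entries of $W(t)$. The bound of Step 1 survives further convex combinations, so it holds for $y(t)$.

Let $\Phi^i(n)$ be the coefficient of $x^i(n+1)$ in $y(n+1)$. At time $n+1$, the windows of the free runs from $n+1$ and from $n$ differ only in their newest entries, by the amounts $\gamma^i(n)s^i(n)$. Subtracting the two limits gives (2.2).

*Step 3: Part (iii).* Take $t=N_r$, and let $U$ be the contribution of our component to $U_r$. A convex combination does not increase the largest distance between two runs, while a step adds at most its own length. Hence $\|x^i(n)-\tilde x^i(n)\|\le U$ for all $n\le N_{r+1}$. With (A.1), this gives
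$$\operatorname{diam}W(N_{r+1})\le(1-\eta)\operatorname{diam}W(N_r)+2U.$$
For $n\in S_r$, both $\tilde x^i(n)$ and $y(N_r)$ lie in $\operatorname{conv}W(N_r)$, and $\|y(n)-y(N_r)\|\le U$ by (2.2). Thus
$$\|x^i(n)-y(n)\|\le\operatorname{diam}W(N_r)+2U.$$
Summing over the components proves (2.3) and (2.4). ∎

## APPENDIX B

The vectors $x^i(n)$ and $y(n)$ are deterministic linear combinations of the initial vectors and the earlier steps. They are therefore $F_n$-measurable and square integrable. Assumption 3.1 gives
$$|J(x+h)-J(x)-\nabla J(x)h|\le\tfrac K2\|h\|^2.\tag{B.1}$$
In particular, $J$ grows at most quadratically, and every individual term below has finite expectation.

**Proof of Proposition 3.1:**

*Step 1: Descent along $y$.* Define the expected improvement and the error at time $n$ by
$$p(n)=-\sum_{i,\ell}\gamma^i(n)\nabla_\ell J(x^i(n))E[s^i_\ell(n)\mid F_n],$$
$$e(n)=Ku(n)\Big(u(n)+\max_i\|x^i(n)-y(n)\|\Big).$$
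Both are nonnegative, and $e(n)$ is $F_{n+1}$-measurable. For $n\ge N_1$, apply (B.1) to the increment (2.2), whose norm is at most $u(n)$. Then use the Lipschitz condition to replace $\nabla_\ell J(y(n))$ by $\nabla_\ell J(x^i(n))$. This gives
$$J(y(n+1))\le J(y(n))+\sum_{i,\ell}\gamma^i(n)\Phi^i_\ell(n)\nabla_\ell J(x^i(n))s^i_\ell(n)+e(n).$$
Only computing processors contribute to the sum. Assumption 3.2 and the bound $\Phi^i_\ell(n)\ge\eta$ therefore yield
$$E[J(y(n+1))-e(n)\mid F_n]\le J(y(n))-\eta p(n).\tag{B.2}$$
Moreover, by (2.3),
$$\sum_{n\in S_r}e(n)\le KU_r(D_r+3U_r)\le\tfrac K2(D_r^2+7U_r^2).\tag{B.3}$$

*Step 2: The telescoping inequality.* Put
$$P_r=\sum_{n\in S_r}Ep(n),\qquad V_r=E\Big[J(y(N_r))+\frac K\eta D_r^2\Big]\ge0.$$
By (B.2) and (B.3),
$$EJ(y(N_{r+1}))\le EJ(y(N_r))-\eta P_r+\tfrac K2E[D_r^2+7U_r^2].$$
By (2.4) and the convexity of the square,
$$D_{r+1}^2\le(1-\eta)D_r^2+4U_r^2/\eta.$$
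Add $K/\eta$ times the expectation of the second inequality to the first. Since $\eta\le1$, we get
$$V_{r+1}+\eta P_r+\tfrac K2E[D_r^2+U_r^2]\le V_r+\frac{8K}{\eta^2}EU_r^2.\tag{B.4}$$
The Cauchy–Schwarz inequality, followed by Assumption 3.4, gives
$$EU_r^2\le\Gamma_r\sum_{n\in S_r}\sum_{i,\ell}\gamma^i(n)E\|s^i_\ell(n)\|^2\le K_1\Gamma_rP_r+K_2\Gamma_r^2.\tag{B.5}$$
So, by (3.1), for all large $r$,
$$V_{r+1}+\tfrac\eta2P_r+\tfrac K2E[D_r^2+U_r^2]\le V_r+\frac{8K}{\eta^2}K_2\Gamma_r^2 .$$
Summing over $r$, we obtain
$$\sum_r\big(P_r+ED_r^2+EU_r^2\big)<\infty.\tag{B.6}$$

*Step 3: The conclusions.* The series in (c) is $-\sum_np(n)$, so (c) follows from (B.6). Also by (B.6), $D_r$ and $U_r$ tend to zero almost surely and in mean square. Hence (b) follows from (2.3).

For (a), note that $E\sum_{n\ge N_1}e(n)<\infty$ by (B.3) and (B.6). By (B.2), the process
$$J(y(n))-\sum_{N_1\le m<n}e(m)$$
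is a supermartingale. A supermartingale that is bounded below by an integrable random variable converges almost surely to a finite limit [6, Chapter VII]. Thus $J(y(n))$ converges.

Finally, let $\varepsilon>0$. Applying (B.1) to $\pm h/\varepsilon$ and using $J\ge0$ gives $|\nabla J(x)h|\le\varepsilon J(x)+K\|h\|^2/(2\varepsilon)$. Hence
$$|J(x+h)-J(x)|\le\varepsilon J(x)+\tfrac K2(1+1/\varepsilon)\|h\|^2.\tag{B.7}$$
Take $x=y(n)$ and $h=x^i(n)-y(n)$. Letting $n\to\infty$ and then $\varepsilon\to0$ proves (a). ∎

**Proof of Theorem 3.1:** Use the rounds of Example I, with $K_1=K_0$ and $K_2=0$. Then $\eta=\alpha^{2M(B_0+B_1)}$ and
$$\Gamma_r\le2LM^2(B_0+B_1)\gamma^*=\frac{\eta^3}{16KK_0}.$$
Thus (3.1) holds. ∎

**Proof of Theorem 3.2:** Use the rounds of Example II. Then $N_r=\lceil B_1(2Mqr)^\beta\rceil$, and
$$\Gamma_r\le LMK_3\,\frac{N_{r+1}-N_r}{N_r}=O(1/r).$$
Thus (3.1) holds. ∎

**Proof of Corollary 3.1:** Fix a sample path on which the almost sure conclusions of the theorem hold and $U_r\to0$. On this path $y(n)$ stays in a compact level set, and both $y(n+1)-y(n)$ and $x^i(n)-y(n)$ tend to zero.

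Choose $c$ so that, for large $m$, the block $\{cm,\dots,cm+c-1\}$ contains a time $\tau^i_\ell(m)$ from each nonempty $T^i_\ell$. Put
$$f(m)=\sum_{i,\ell}g^i_\ell\big(x^i(\tau^i_\ell(m))\big),$$
where the sum is over computing pairs. By uniform continuity on compact sets, $f(\lfloor n/c\rfloor)-g(y(n))\to0$.

Since $\sum_np(n)<\infty$, we have $\sum_mf(m)/m<\infty$. Hence $\liminf_n g(y(n))=0$, and some limit point of $y(n)$ is a zero of $g$. In case (b), we have $\sum_mf(m)<\infty$, so every limit point is a zero of $g$. The three claims follow because $x^i(n)-y(n)\to0$, $\nabla J$ is continuous, and $J(y(n))$ converges. ∎

**Proof of Proposition 4.1:** Assumption 3.4 was used only in (B.5). For $n\in S_r$, (2.2) and (2.3) give $\|x^i(n)-y(N_r)\|\le D_r+3U_r$. By (B.7) with $\varepsilon=1$,
$$EJ(x^i(n))\le2V_r+10K\,E[D_r^2+U_r^2].$$
Using (4.1) in the last step of (B.5), we get
$$EU_r^2\le K_1\Gamma_rP_r+\Gamma_r^2\big(K_2+2K_5V_r+10KK_5E[D_r^2+U_r^2]\big).$$
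Insert this in (B.4). Since $\Gamma_r=O(1/r)$, there is a constant $A$ such that, for large $r$,
$$V_{r+1}+\tfrac\eta2P_r+\tfrac K4E[D_r^2+U_r^2]\le V_r+A\Gamma_r^2(1+V_r).$$
In particular $1+V_{r+1}\le(1+A\Gamma_r^2)(1+V_r)$, so $V_r$ is bounded. Summation now gives (B.6), and Step 3 applies unchanged. ∎
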